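# Bayesian Analysis of the Absorption Ratio: Exact Bias Correction and the Eigengap Needed for Root-$n$ Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absorption ratio is the share of total variance carried by the top $K$ principal components. Lee, Park, Kim and Lee (2024) estimate it from an inverse-Wishart posterior whose eigenvalues are corrected to first order under a strong spike condition. We ask how much of a spike the ratio needs. Let $g$ be the gap between the square roots of the $K$th and $(K+1)$th eigenvalues, in units of $\sqrt{\operatorname{tr}(\Sigma)/n}$. For Gaussian data in any dimension, we show that the minimax error is of order $n^{-1/2}\{1+K^{1/2-\Theta(g)}/\log(eK)\}$. A large enough constant gap therefore gives the root-$n$ rate for every $K$, a small constant gap does not, and a gap below $1/\log K$ is of no help. The upper bound is attained, for all $K$ and $g$ at once, by an exact and tuning-free version of the post-hoc correction. The first-order correction can be worse by a factor of order $\sqrt K$. We also construct intervals that are valid for every covariance matrix and whose lengths adapt to the gap.

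## 1 Introduction

A principal component analysis is usually summarized by the fraction of variance that the retained components explain. For a covariance matrix $\Sigma$ with eigenvalues $\lambda_1(\Sigma)\ge\dots\ge\lambda_p(\Sigma)$, this fraction is

$$\mathrm{AR}_K(\Sigma)=\frac{\lambda_1(\Sigma)+\dots+\lambda_K(\Sigma)}{\operatorname{tr}(\Sigma)}.$$

Kritzman et al. (2010) named it the absorption ratio and used it to measure systemic risk. Its sample version is biased upward, and an inverse-Wishart posterior adds a second layer of bias.

Lee et al. (2024) derived first-order corrections for both layers and applied them to the absorption ratio of stock returns. Their analysis assumes that the top $K$ eigenvalues stand far above the rest, as do Wang and Fan (2017), Cai et al. (2020) and Kim et al. (2025). The ratio itself is well defined without any spike. This raises the question that we study: *how large must the gap after the $K$th eigenvalue be for the bias of the absorption ratio to be removable, and what accuracy is possible when the gap is smaller?*

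Several lines of work bear on this question. Without any gap, the Hoffman–Wielandt inequality shows that the sample ratio has error $O(\sqrt{K/n})$. El Karoui (2008) and Ledoit and Wolf (2015) proved consistency of spectrum estimators that invert the Marchenko–Pastur equation when $p/n$ converges. In the same regime, Mestre (2008) estimated separated eigenvalue clusters by contour integration. Kong and Valiant (2017) obtained finite-sample bounds for the whole spectrum, which deteriorate as $p$ grows. The bounds of Koltchinskii (2024) are dimension-free, but concern smooth trace functionals. Koman (2026) studied perturbation bounds and calibrated intervals for the absorption ratio.

For non-smooth spectral functionals, Thépaut and Verzelen (2021) found logarithmic gains over plug-in estimators in the additive Gaussian model. Pelecanos et al. (2026) and Bakshi et al. (2026) treat a related problem for the spectrum of a quantum state. We know of no earlier minimax result for the absorption ratio, or for its dependence on the eigengap.

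In this work, we replace the two first-order factors of Lee et al. (2024) by exact ones. The key result is a deterministic stability inequality for the map from population eigenvalues to expected sample eigenvalues. It holds for all $n$ and $p$, and yields a contraction rate that depends only on $n$, $K$ and the gap. We then prove a minimax lower bound of the same form. The two bounds agree up to constant factors for very small and for large gaps. In between, they agree up to the constant that multiplies the gap in the exponent.

Section 2 introduces the model and the gap. Section 3 presents the correction and its analysis. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Covariance Model and Normalized Eigengap

Let $\mathbb X_n=(X_1,\dots,X_n)$ be independent observations from $N_p(0,\Sigma_0)$, where $n\ge3$ and $\Sigma_0$ is any nonzero positive semidefinite matrix. Write $S_n=\sum_iX_iX_i^\top/n$. For $1\le K<p$, define the *normalized eigengap*

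$$g_K(\Sigma)=\sqrt{\frac{n}{\operatorname{tr}(\Sigma)}}\Big(\sqrt{\lambda_K(\Sigma)}-\sqrt{\lambda_{K+1}(\Sigma)}\Big).$$

It always lies in $[0,\sqrt{n/K}]$.

Lee et al. (2024) assume $p\lambda_{K+1}/(n\lambda_K)\to0$ and $\lambda_K/\lambda_{K+1}>C>1$. Their Assumption 4, applied to the $K$th spike, also gives $K\lambda_1/(n\lambda_K)\to0$. Together these imply $\operatorname{tr}(\Sigma_0)=o(n\lambda_K)$, and hence $g_K\to\infty$.

A bounded gap is a much weaker requirement. For example, if $K$ eigenvalues equal $1+\delta$ and the other $K$ equal $1-\delta$, then $g_K$ is of order $\delta\sqrt{n/K}$. It can stay constant while $\lambda_K/\lambda_{K+1}\to1$.

We use the rate function

$$\psi_n(K,g)=\frac1{\sqrt n}\Big\{1+\frac{K^{1/2-g}}{\log(eK)}\Big\}.$$

Let $\mathcal L_p=\{\lambda:\lambda_1\ge\dots\ge\lambda_p\ge0,\ \sum_j\lambda_j=1\}$ and $F_K(\lambda)=\sum_{j\le K}\lambda_j$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, are absolute.

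## 3 Bayesian Inference of the Absorption Ratio

### 3.1 Exact Bias Correction in Posterior Eigenvalues

Take the inverse-Wishart prior with density proportional to $|\Sigma|^{-\nu_n/2}\exp\{-\operatorname{tr}(\Sigma^{-1}A_n)/2\}$, where $A_n$ is positive definite and $\nu_n\ge2p+2$. The posterior is $IW_p(A_n+nS_n,\nu_n+n)$, and $E^\pi$ denotes expectation under it.

The post-hoc correction of Lee et al. (2024) multiplies a posterior draw $\lambda_k(\Sigma)$, $k\le K$, by $\gamma_2/\tilde\gamma_1$. For $\nu_n=2p+2$ and $\hat\Sigma=S_n+A_n/n$, the two factors are

$$\tilde\gamma_1=\frac{\lambda_k(\hat\Sigma)+n^{-1}\sum_{l>K}\lambda_l(\hat\Sigma)}{\lambda_k(S_n)},\qquad \gamma_2=1-\frac{p\sum_{l>K}\lambda_l(S_n)}{n\lambda_k(S_n)\,(p-K-pK/n)}.\tag{1}$$

Here $\tilde\gamma_1\lambda_k(S_n)$ approximates the center of the posterior, and $\gamma_2\lambda_k(S_n)$ approximates the population eigenvalue.

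We replace the first quantity by $E^\pi\lambda_k(\Sigma)$. For the second, let $\mu(\lambda)\in\mathcal L_p$ be the vector of expected ordered eigenvalues of $S_n$ when the population eigenvalues are $\lambda\in\mathcal L_p$. With $\hat\ell=(\lambda_k(S_n)/\operatorname{tr}S_n)_{k\le p}$, take a measurable minimizer

$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\mathcal L_p}\|\hat\ell-\mu(\lambda)\|_1.\tag{2}$$

One exists because $\mu$ is continuous (Lemma A.1). Fitting predicted to observed sample eigenvalues is the idea of Ledoit and Wolf (2015), who use least squares and Marchenko–Pastur quantiles. Equation (2) is a finite-sample $\ell_1$ version.

The *exact correction* of a posterior draw, and the resulting absorption ratio, are

$$\lambda_k^{\rm ex}(\Sigma)=\frac{\operatorname{tr}(S_n)\,\hat\lambda_k}{E^\pi\lambda_k(\Sigma)}\,\lambda_k(\Sigma),\qquad \mathrm{AR}_K^{\rm ex}(\Sigma)=\frac{\sum_{k\le K}\lambda^{\rm ex}_k(\Sigma)}{\sum_{k\le p}\lambda^{\rm ex}_k(\Sigma)}.\tag{3}$$

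This defines a post-processed posterior in the sense of Lee and Lee (2023). Its draws are independent, and the corrected eigenvalues depend on neither $K$ nor the gap.

### 3.2 Theoretical Analysis of the Bias

The next theorem bounds how far apart two absorption ratios can be when the expected sample eigenvalues are close.

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ such that, for all $n$, all $1\le K<p$ and all $\lambda,\lambda'\in\mathcal L_p$,*

$$|F_K(\lambda)-F_K(\lambda')|\le C\,\psi_n(K,c_0g)\,\big\{1+\sqrt n\,\|\mu(\lambda)-\mu(\lambda')\|_1\big\},$$

*where $g=\sqrt n(\sqrt{\lambda_K}-\sqrt{\lambda_{K+1}})$. If $g\ge40$, the factor $\psi_n(K,c_0g)$ can be replaced by $n^{-1/2}$.*

The proof is given in Appendix C. Only one of the two spectra needs a gap, which is why (2) adapts without being told that a gap exists.

The first-order factors (1) cannot exploit a bounded gap.

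**Proposition 3.2.** *Fix $g\ge0$. Let $K\to\infty$, $K/n\to0$, $p=2K$, $\nu_n=2p+2$ and $\|A_n\|=O(1)$. Let*

$$\Sigma_0=\operatorname{diag}\{(1+\delta)I_K,(1-\delta)I_K\},\qquad\delta=2g\sqrt{K/n},$$

*so that $g_K(\Sigma_0)\ge g$. Then*

$$\pi\Big(\mathrm{AR}_K(\Sigma)-\mathrm{AR}_K(\Sigma_0)\ge\frac{c}{1+g}\sqrt{\frac Kn}\ \Big|\ \mathbb X_n\Big)\to1$$

*in probability. The same holds after the top $K$ eigenvalues are multiplied by $\gamma_2/\tilde\gamma_1$.*

The proof is given in Appendix D. This example lies outside the assumptions of Lee et al. (2024), so it does not conflict with their results.

### 3.3 Posterior Contraction and Uncertainty Quantification

**Theorem 3.3.** *For every $n\ge3$, $p\ge2$ and $\Sigma_0$, and all hyperparameters as in Section 3.1,*

$$E\,E^\pi\Big[\max_{1\le K<p}\frac{|\mathrm{AR}^{\rm ex}_K(\Sigma)-\mathrm{AR}_K(\Sigma_0)|}{\psi_n(K,c_0\,g_K(\Sigma_0))}\Big]\le C.$$

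*The same bound holds for the point estimator $F_K(\hat\lambda)$. For each $K$ with $g_K(\Sigma_0)\ge40$, the denominator can be replaced by $n^{-1/2}$.*

The proof is given in Appendix D. By Markov's inequality, the denominator is a posterior contraction rate, simultaneously in $K$.

In the example of Proposition 3.2 with $g=40$, the exact correction improves on (1) by a factor of order $\sqrt K$. With no gap at all, its rate is $\sqrt{K/n}/\log(eK)$ in every dimension. It is therefore consistent whenever $K=o(n\log^2n)$, although the sample ratio equals one for all $K\ge n$.

The posterior spread of $\mathrm{AR}^{\rm ex}_K$ is $O(n^{-1/2})$, so its credible intervals can be too short when the gap is small. Valid intervals come from enlarging the set of minimizers in (2). For $0<\alpha<1$, let

$$\mathcal R_\alpha=\{\hat\lambda\}\cup\big\{\lambda\in\mathcal L_p:\|\hat\ell-\mu(\lambda)\|_1\le7/\sqrt{n\alpha}\big\},$$

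and let $I_K$ be the smallest interval containing $\{F_K(\lambda):\lambda\in\mathcal R_\alpha\}$.

**Corollary 3.4.** *For every $n\ge3$, $p\ge2$ and $\Sigma_0$,*

$$P\big(\mathrm{AR}_K(\Sigma_0)\in I_K\text{ for all }K<p\big)\ge1-\alpha.$$

*The expected length of $I_K$ is at most $C\alpha^{-1/2}\psi_n(K,c_0\,g_K(\Sigma_0))$, and at most $C(n\alpha)^{-1/2}$ if $g_K(\Sigma_0)\ge40$.*

The proof is given in Appendix D. Coverage does not depend on a spike assumption, and the intervals shorten when a gap is present.

## 4 Minimax Analysis of the Eigengap

Define the minimax risk

$$\mathcal M(n,p,K,g)=\inf_{\hat T}\ \sup_{\Sigma_0:\,g_K(\Sigma_0)\ge g}E\,|\hat T(\mathbb X_n)-\mathrm{AR}_K(\Sigma_0)|.$$

The estimators in the infimum may depend on $K$ and $g$.

**Theorem 4.1.** *Suppose $1\le K\le\min(n,p/2)$ and $0\le g\le\frac14\sqrt{n/K}$. Then*

$$c\,\psi_n(K,800g)\le\mathcal M(n,p,K,g)\le C\,\psi_n(K,c_0g).$$

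The proof is given in Appendix E. The restriction on $g$ loses only a constant factor, since no matrix has $g_K>\sqrt{n/K}$. In this range, Theorems 3.3 and 4.1 give three regimes, none of which depends on $p$.

| Normalized gap | Order of the minimax risk |
|---|---|
| $g\le1/\log(eK)$ | $\sqrt{K/n}\,/\log(eK)$ |
| $1/\log(eK)\le g\le1/2000$ | $K^{-\Theta(g)}\sqrt{K/n}\,/\log(eK)$ |
| $g\ge40$ | $1/\sqrt n$ |

In particular, when $K\to\infty$, the boundary for root-$n$ inference lies at

$$\sqrt{\lambda_K}-\sqrt{\lambda_{K+1}}\asymp\sqrt{\operatorname{tr}(\Sigma_0)/n}.$$

We have not tried to optimize the numerical constants.

## 5 Concluding Remarks

We have determined the order of the eigengap needed to remove the bias of the absorption ratio. Above that order, an exactly corrected inverse-Wishart posterior contracts at the parametric rate for any number of components and any dimension. Below it, no method can, and the best rate degrades as a power of $K$ until it reaches $\sqrt{K/n}/\log K$.

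Two points remain open. First, the exponent in the intermediate regime is determined only up to the constant multiplying $g$. Second, we make no claim that (2) can be solved efficiently, and we report no numerical experiments. The proof of Theorem 3.3 needs only a point whose objective value is within $O(n^{-1/2})$ of the minimum.

## Appendix A. Concentration of Sample Eigenvalues

In Appendices A–C, fix $\lambda,\lambda'\in\mathcal L_p$ and put

$$\sigma=n^{-1/2},\qquad\eta=16\sigma,\qquad s_j=\sqrt{\lambda_j},\qquad\varepsilon=\sigma+\|\mu(\lambda)-\mu(\lambda')\|_1.$$

Let $\Lambda=\operatorname{diag}(\lambda)$ and $M=\sigma\Lambda^{1/2}Z$, where $Z$ is a $p\times n$ standard Gaussian matrix. Let $\ell$ be the vector of ordered eigenvalues of $S=MM^\top$, so that $E\ell=\mu(\lambda)$. Primed objects are built from $\lambda'$ and an independent Gaussian matrix. We use the Gaussian Poincaré inequality

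$$\operatorname{Var}f(M)\le\sigma^2E\|\Lambda^{1/2}\nabla f\|_F^2\le\sigma^2E\|\nabla f\|_F^2.$$

**Lemma A.1.**

1. $\|\mu(\lambda)-\mu(\lambda')\|_1\le\|\lambda-\lambda'\|_1$.
2. $E\|\ell-\mu(\lambda)\|_1^2\le12\sigma^2$, *and hence* $E\|\ell-\ell'\|_1\lesssim\varepsilon$.
3. $E(\sqrt{\ell_j}-s_j)^2\le2\sigma^2$, *and hence* $|\sqrt{\mu_j(\lambda)}-s_j|\le2\sigma$.

*Proof.* (1) Use the same $Z$, with rows $z_j$, for both spectra. Since $M^\top M=\sigma^2\sum_j\lambda_jz_jz_j^\top$, Lidskii's inequality bounds the $\ell_1$ distance between the sample spectra by $\sigma^2\sum_j|\lambda_j-\lambda_j'|\,\|z_j\|^2$. Take expectations.

(2) The nonzero singular values of $M$ are almost surely simple. The gradient of $\sqrt{\ell_j}$ is $u_jv_j^\top$, where $u_j,v_j$ are its singular vectors. Thus

$$\sum_j\operatorname{Var}\sqrt{\ell_j}\le\sigma^2E\sum_ju_j^\top\Lambda u_j\le\sigma^2.$$

Put $\Xi=\|\ell-\mu(\lambda)\|_1$, and let $\ell^*$ be an independent copy of $\ell$. By the Jensen and Cauchy–Schwarz inequalities,

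$$(E\Xi)^2\le E\|\sqrt\ell-\sqrt{\ell^*}\|_2^2\;E\|\sqrt\ell+\sqrt{\ell^*}\|_2^2\le8\sigma^2.$$

Also $\|\nabla\Xi\|_F^2\le4\operatorname{tr}S$, so $\operatorname{Var}\Xi\le4\sigma^2$.

(3) Given the variance bound above, it suffices to show $|E\sqrt{\ell_j}-s_j|\le\sigma$.

By interlacing, $\sqrt{\ell_j}$ is at most the operator norm of rows $j,\dots,p$ of $M$. The bound $E\|TZ\|\le\sqrt n\|T\|+\|T\|_F$ (Halko et al., 2011, Proposition 10.1) gives $E\sqrt{\ell_j}\le s_j+\sigma$.

For $j\le n$, the least singular value of the first $j$ rows of $Z$ has mean at least $\sqrt n-\sqrt j$ (Davidson and Szarek, 2001, Theorem II.13). Since $j\lambda_j\le1$, this gives $E\sqrt{\ell_j}\ge s_j-\sigma$. For $j>n$, the same bound holds because $s_j\le\sigma$. ∎

## Appendix B. A Dimension-Free Marchenko–Pastur Equation

We use integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). Working in the square root of the spectral parameter removes the dependence on $p$, and a cutoff lets that parameter cross the real axis inside a gap.

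Call a pair $(\mathcal S,\chi)$ *admissible* for $\lambda$ if the following hold:

- $\mathcal S\subset\mathbb R$ is closed and symmetric, and contains $0$ and every $s_j$.
- $\chi:\mathbb R^{p\times n}\to[0,1]$ has Lipschitz constant $\kappa\le1/\sigma$ in the Frobenius norm, and $E\chi(M)\ge1/2$.
- Every matrix at which $\chi>0$ has all its singular values in $\mathcal S$.

The pair $(\mathbb R,1)$ is always admissible, with $\kappa=0$. Write $\tilde E[\,\cdot\,]=E[\chi\,\cdot\,]/E\chi$, which is at most $2E[\,\cdot\,]$ on nonnegative variables.

For $\zeta\in\mathbb C\setminus\mathcal S$ and $x\in[0,\infty)^p$, put

$$w=\zeta^2,\qquad d=d(\zeta)=\operatorname{dist}(\zeta,\mathcal S),\qquad y_x(\zeta)=\sum_j\frac{x_j}{\zeta^2-x_j}.$$

We have $|\zeta|\ge d$. For real $s$, the larger of $|\zeta-s|$ and $|\zeta+s|$ is at least $(|\zeta|^2+s^2)^{1/2}$, so

$$|w-s^2|\ge d\max(|\zeta|,|s|)\qquad(s\in\mathcal S).\tag{4}$$

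Consequently, if all $\sqrt{x_j}$ and $\sqrt{x_j^*}$ lie in $\mathcal S$, then

$$|y_x(\zeta)-y_{x^*}(\zeta)|\le\|x-x^*\|_1/d^2.\tag{5}$$

Suppose $d\ge4\sigma$, and define

$$Y=y_\ell(\zeta),\qquad\bar Y=\tilde EY,\qquad a=1+\sigma^2\bar Y,\qquad\tilde\zeta=\zeta/\sqrt a.$$

By (4), $|a-1|\le2\sigma^2/(d|\zeta|)\le1/8$. Hence $|a^{-1/2}-1|\le|a-1|$. Applying (4) at $\tilde\zeta$, we obtain

$$|\tilde\zeta-\zeta|\le2\sigma^2/d\le d/8,\qquad|w-as^2|\ge d|\zeta|/2\quad(s\in\mathcal S).\tag{6}$$

**Lemma B.1.** *If $d\ge4\sigma$, then $|\bar Y-y_\lambda(\tilde\zeta)|\lesssim\sigma^2/d^3+\kappa\sigma^2/d^2$.*

*Proof.* Let $R=(wI-S)^{-1}$, so that $Y=\operatorname{tr}(SR)$. On $\{\chi>0\}$, (4) gives

$$\|R\|\le\frac1{d|\zeta|},\qquad\|RM\|\le\frac1d\min\Big(1,\frac{\|M\|}{|\zeta|}\Big).\tag{7}$$

Direct differentiation gives

$$\sum_i\frac{\partial(RM)_{ji}}{\partial M_{ji}}=(n+Y)R_{jj}+(SR^2)_{jj}.$$

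Apply Gaussian integration by parts to $\chi\,(SR)_{jj}=\sum_iM_{ji}\,\chi\,(RM)_{ji}$. The result is

$$\tilde E(SR)_{jj}=a\lambda_j\tilde ER_{jj}+\sigma^2\lambda_je_j,$$

where

$$e_j=\tilde E[(Y-\bar Y)R_{jj}]+\tilde E(SR^2)_{jj}+\frac1{E\chi}E\sum_i\frac{\partial\chi}{\partial M_{ji}}(RM)_{ji}.$$

Substitute $wR_{jj}=1+(SR)_{jj}$, solve for $\tilde E(SR)_{jj}$ and sum over $j$. With $B=\Lambda(wI-a\Lambda)^{-1}$, this gives

$$\bar Y-y_\lambda(\tilde\zeta)=\sigma^2w\Big\{\tilde E[(Y-\bar Y)\operatorname{tr}(BR)]+\tilde E\operatorname{tr}(BSR^2)+\frac{E\langle\nabla\chi,BRM\rangle}{E\chi}\Big\}.\tag{8}$$

By (6), $\|B\|_F\le\sum_j|B_{jj}|\le2/(d|\zeta|)$. We also have $\|SR^2\|=\|RM\|^2$ and $E\|M\|\le1$, and $\nabla\chi$ vanishes almost surely on $\{\chi=0\}$. By (7), the second and third terms in braces are $O(d^{-3}|\zeta|^{-2})$ and $O(\kappa d^{-2}|\zeta|^{-2})$, respectively.

For the first term, compare $Y$ with an independent copy. Then (5) and Lemma A.1(2) give $\tilde E|Y-\bar Y|^2\lesssim\sigma^2/d^4$. For two matrices $M,M_*$ in $\{\chi>0\}$,

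$$R-R_*=RM(M-M_*)^\top R_*+R(M-M_*)M_*^\top R_*.$$

Thus $\operatorname{tr}(BR)$ has Lipschitz constant $O(d^{-3}|\zeta|^{-2})$ on that set. Extend its real and imaginary parts to $\mathbb R^{p\times n}$ with the same constant. By the Poincaré inequality, the extension has standard deviation $O(\sigma d^{-3}|\zeta|^{-2})$.

By Cauchy–Schwarz, the first term in braces is $O(\sigma^2d^{-5}|\zeta|^{-2})$. Inserting the three bounds in (8) and using $d\ge4\sigma$ proves the lemma. ∎

Put $D=y_\lambda-y_{\lambda'}$. Both spectra sum to one, so $D(\zeta)=O(|\zeta|^{-4})$ at infinity.

**Lemma B.2.**

1. *If $(\mathcal S,\chi)$ is admissible for both $\lambda$ and $\lambda'$, then $|D(\zeta)|\lesssim\varepsilon/d(\zeta)^2$ whenever $d(\zeta)\ge8\sigma$.*
2. *If $v=\operatorname{Im}\zeta\ge\eta$, then $|D(\zeta)-E\{y_\ell(\zeta)-y_{\ell'}(\zeta)\}|\lesssim\varepsilon\sigma/v^3$.*

*Proof.* Let $d\ge4\sigma$. By (5) and Lemma A.1(2), $|\bar Y-\bar Y'|\lesssim\varepsilon/d^2$. By (6),

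$$|y_{\lambda'}(\tilde\zeta)-y_{\lambda'}(\tilde\zeta')|=\Big|\sum_j\frac{\lambda_j'w(a-a')}{(w-a\lambda_j')(w-a'\lambda_j')}\Big|\le\frac{4|a-a'|}{d^2}\lesssim\frac{\varepsilon\sigma^2}{d^4}.$$

Apply Lemma B.1 to both spectra and use $\sigma\le\varepsilon$. We obtain

$$|D(\tilde\zeta)-(\bar Y-\bar Y')|\lesssim\varepsilon\sigma/d^3+\kappa\sigma^2/d^2.\tag{9}$$

In particular, $|D(\tilde\zeta)|\lesssim\varepsilon/d^2$.

Now let $d(\xi)\ge8\sigma$. By (6), the continuous map $\zeta\mapsto\xi+\zeta-\tilde\zeta$ sends the closed disc of radius $d(\xi)/2$ about $\xi$ into itself. It has a fixed point, at which $\tilde\zeta=\xi$. This proves (1).

For (2), use the pair $(\mathbb R,1)$. Part (1) and Cauchy's estimate bound the derivative of $D$ by $C\varepsilon/v^3$ within distance $v/8$ of $\zeta$. Thus $|D(\tilde\zeta)-D(\zeta)|\lesssim\varepsilon\sigma^2/v^4$ by (6). Combining this with (9) proves (2). ∎

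## Appendix C. Proof of Theorem 3.1

We recover sums over eigenvalues from the residues of

$$\frac{2D(\zeta)}\zeta=\sum_j\Big(\frac1{\zeta-s_j}+\frac1{\zeta+s_j}-\frac1{\zeta-s_j'}-\frac1{\zeta+s_j'}\Big).\tag{10}$$

**Lemma C.1.** *For $r>0$, $t\in\mathbb R$ and $\zeta_0=r+i\eta$, let*

$$J(r,t)=\operatorname{Im}\int_{\zeta_0}^{\zeta_0+\infty}(\zeta^2-t)D(\zeta)\frac{d\zeta}\zeta,$$

*where the path is horizontal. Then $|J(r,t)|\lesssim\beta\varepsilon$, where $\beta=2+|t-r^2|/(\eta|\zeta_0|)$.*

*Proof.* The integrand is $O(|\zeta|^{-3})$, so we may rotate the path to the ray $\zeta=r+iv$, $v\ge\eta$. On this ray, $|w-t|\le\beta v|\zeta|$. By Lemma B.2(2), replacing $D$ by $E(y_\ell-y_{\ell'})$ costs at most $C\beta\varepsilon\sigma\int_\eta^\infty v^{-2}dv\lesssim\beta\varepsilon$. Next,

$$y_\ell(\zeta)-y_{\ell'}(\zeta)=\sum_j\int_{\ell_j'}^{\ell_j}\frac{w\,dx}{(w-x)^2},\qquad\int\frac{(w-t)w}{(w-x)^2}\frac{d\zeta}\zeta=\frac12\Big[\log(w-x)-\frac{w-t}{w-x}\Big].$$

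On the ray, $w$ lies in the upper half-plane, and $|w-x|\ge v|\zeta|$ for $x\ge0$. So over any segment of the ray, the last integral has imaginary part at most $\pi/2+\beta$ in absolute value. The claim follows from $E\|\ell-\ell'\|_1\lesssim\varepsilon$. ∎

For small gaps we use the identity

$$F_K(x)=\min_{t\ge0}\Big\{Kt+\sum_j(x_j-t)_+\Big\},\tag{11}$$

in which the minimum is attained at $t=x_K$. We smooth it with a random threshold.

Let $m\ge4$ be an integer and let $0<b\le\min(r,\eta)$. Define the probability density

$$k(u)=\frac{c_m}b\Big\{\frac{\sin(u/b)}{u/b}\Big\}^{2m}.$$

The inequality $\sin x/x\ge1-x^2/6$ on $|x|\le m^{-1/2}$ gives $c_m\le\sqrt m$. Let $U\ge0$ have density

$$\rho(u)=\frac{u\{k(u-r)+k(u+r)\}}{\int_{\mathbb R}|x|\,k(x-r)\,dx}.$$

The denominator is at least $r$, and $\rho$ extends to an odd entire function. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$,

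$$|\rho(u+iv)|\le\frac{2\sqrt m\,|u+iv|}{rb}\,e^{2m|v|/b}\min\Big(1,\frac b{|u-r|}\Big)^{2m}\qquad(u\ge0).\tag{12}$$

Using $u/r\le1+|u-r|/b$ and integrating, we get

$$P(|U-r|\ge x)\le3(b/x)^{2m-2}\qquad(x\ge b).\tag{13}$$

**Lemma C.2.** *Let $t\ge0$ satisfy $|\sqrt t-r|\le2\eta$. For $s\ge0$, put*

$$G_1(s)=E(s^2-U^2)_+,\qquad G_2(s)=(s^2-t)P(U\le s).$$

*There is an absolute constant $C_1\ge1$ such that*

$$\Big|\sum_jG_i(s_j)-\sum_jG_i(s_j')\Big|\le e^{C_1m\eta/b}\,\varepsilon,\qquad i=1,2.$$

*Proof.* Both functions have the form $G(s)=\int_0^s\{s^2-\tau(u)\}\rho(u)\,du$, with $\tau(u)=u^2$ or $\tau\equiv t$. Thus $G$ extends to an even entire function that is real on $\mathbb R$.

Put $\omega(u)=1+|u-r|/\eta$ and $\zeta_0=r+i\eta$. Let $Q$ denote a quantity bounded by $e^{Cm\eta/b}$; it absorbs constants and powers of $m$ and $\eta/b$. For $z=u+iv$ with $u\ge0$ and $|v|\le\eta$, (12) and $|z-r|\le\eta\omega(u)$ give

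$$|\rho(z)|\le Q\eta^{-1}\omega(u)^{-7},\qquad|z^2-r^2|+|\tau(z)-r^2|\lesssim\eta|\zeta_0|\,\omega(u)^2.\tag{14}$$

In particular, $G$ grows at most quadratically in the strip $|\operatorname{Im}\zeta|\le\eta$. By (10), the residue theorem and symmetry,

$$\sum_j\{G(s_j)-G(s_j')\}=-\frac2\pi\operatorname{Im}\int_0^\infty G(\zeta)D(\zeta)\frac{dx}\zeta,\qquad\zeta=x+i\eta.\tag{15}$$

Let $\bar t=E\tau(U)$. By (13) and (14), $|\bar t-r^2|\lesssim\eta|\zeta_0|$. Lemma C.1 then shows that the part $(\zeta^2-\bar t)1_{\{x>r\}}$ of $G(\zeta)$ contributes $O(\varepsilon)$ to (15).

The remainder $G(\zeta)-(\zeta^2-\bar t)1_{\{x>r\}}$ is an integral of $\{\zeta^2-\tau(z)\}\rho(z)$. The path runs along the real axis to $x$, starting from $0$ if $x\le r$ and from $+\infty$ if $x>r$, and then vertically to $\zeta$. On this path $\omega(\operatorname{Re}z)\ge\omega(x)$, so (14) bounds the remainder by $Q\eta|\zeta_0|\omega(x)^{-4}$.

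Finally, $|\zeta_0|\le|\zeta|\,\omega(x)$, and $|D(\zeta)|\lesssim\varepsilon/\eta^2$ by Lemma B.2(1). The remainder therefore contributes at most $Q\varepsilon\eta^{-1}\int\omega(x)^{-3}dx\le Q\varepsilon$. ∎

Set

$$h=\eta\Big(1+\frac{\log K}{16C_1}\Big)^{-1}\asymp\frac\sigma{\log(eK)}.$$

Whenever $m/b\le4/h$, the bound in Lemma C.2 is $O(K^{1/4}\varepsilon)$. In that case, taking $t=U^2$ in (11) for $\lambda'$ and averaging gives

$$F_K(\lambda')-F_K(\lambda)\le\sum_{j\le K}E(U^2-\lambda_j)_++\sum_{j>K}E(\lambda_j-U^2)_++CK^{1/4}\varepsilon.\tag{16}$$

**Lemma C.3.** *With $\theta=\sqrt K\max(s_K,h)$,*

$$F_K(\lambda')-F_K(\lambda)\lesssim\sqrt K\,h\min(1,\theta)^{1/3}+K^{1/4}\varepsilon.$$

*No gap is assumed, so the same holds with $\lambda$ and $\lambda'$ exchanged.*

*Proof.* If $\theta>1$, then $\sqrt Kh>1$ because $K\lambda_K\le1$, and the claim is trivial. Otherwise put $\bar s=\max(s_K,h)$ and $\delta=h\theta^{-1/3}\ge h$. Use (16) with $m=4$, $b=h$ and $r=\bar s+\delta$.

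Since $U-s_K\le2\delta+|U-r|$, (13) bounds the first sum by

$$CK(\bar s\delta+\delta^2)\lesssim K\bar sh\,\theta^{-2/3}=\sqrt Kh\,\theta^{1/3}.$$

For $j>K$, we have

$$(\lambda_j-U^2)_+\le\frac{\lambda_j}{\bar s^2}(\bar s^2-U^2)_+\le\frac{2\lambda_j}{\bar s}(\bar s-U)_+.$$

By (13), $E(\bar s-U)_+\le h(h/\delta)^5$. The second sum is therefore at most $2h\theta^{5/3}/\bar s=2\sqrt Kh\,\theta^{2/3}$. ∎

**Proof of Theorem 3.1 when $g<40$.** Put $b=g\sigma/8\le\eta$, so that $s_K-s_{K+1}=8b$, and let $m=\lfloor4b/h\rfloor$. We claim that

$$|F_K(\lambda)-F_K(\lambda')|\lesssim\sqrt K\,h\,2^{-m/3}+K^{1/4}\varepsilon.\tag{17}$$

This implies the theorem. Indeed, $m+1\ge g\log K/(512C_1)$, so $2^{-m/3}\lesssim K^{-c_0g}$ for a small $c_0$. If also $c_0\le1/320$, then $K^{1/4}\lesssim K^{1/2-c_0g}/\log(eK)$.

For $m<4$, (17) follows from Lemma C.3. So assume $m\ge4$, which gives $h\le b\le mh$.

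*Step 1: tail bounds.* Suppose that

$$r\ge2b,\qquad r\ge2^{-m-1}/\sqrt K,\tag{18}$$

and define

$$T_+=\sum_{j\le K:\,s_j\ge r+2b}E[U^2-(r-2b)^2;\,U\ge s_j],\qquad T_-=\sum_{j:\,s_j\le r-2b}E[(r+2b)^2-U^2;\,U\le s_j].$$

When $U\ge r+2b$, we have $U^2-(r-2b)^2\le3r(U-r)^2/b$. By (13), each term of $T_+$ is $O(rb4^{-m})$. There are at most $\min(K,r^{-2})\le\sqrt K/r$ terms, so $T_+\lesssim\sqrt Kb4^{-m}$.

When $0\le u\le r-2b$, we have $(r+2b)^2-u^2\le4r(r-u)$. Let $\phi(u)=\min\{1/2,b/(r-u)\}^{2m-1}$, which is nondecreasing on $[0,r)$. By (12), the $j$th term of $T_-$ is at most

$$8\sqrt m\int_0^{s_j}u\phi(u)\,du\le8\sqrt m\,\frac{\lambda_j}r\int_0^r\phi(u)\,du\lesssim\frac{\sqrt m\,\lambda_j\,b\,4^{-m}}r.$$

Summing, and using (18) and $b\le mh$, we obtain

$$T_++T_-\lesssim\sqrt K\,h\,m^{3/2}2^{-m}\lesssim\sqrt K\,h\,2^{-m/3}.$$

*Step 2: bounding $F_K(\lambda')-F_K(\lambda)$.* If $\sqrt K\max(s_K,h)\le2^{-m}$, use Lemma C.3. Otherwise take $r=s_K-4b$. Then $r\ge\max(s_K/2,4b)$, so (18) holds. The two sums in (16) are at most $T_+$ and $T_-$.

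*Step 3: bounding $F_K(\lambda)-F_K(\lambda')$.* If $\sqrt K\max(s_K',h)\le2^{-m}$, use Lemma C.3 with the spectra exchanged. Otherwise take $t=\lambda_K'$ and

$$r=\begin{cases}s_K'+2b,&\text{if }s_K'\le s_K-4b,\\ s_K'-2b,&\text{otherwise.}\end{cases}$$

In both cases $r\ge\max(s_K'/2,2b)$, so (18) holds. Since $(s^2-t)_+\ge G_2(s)$, (11) gives $F_K(\lambda')\ge Kt+\sum_jG_2(s_j')$. By Lemma C.2,

$$F_K(\lambda)-F_K(\lambda')\le\sum_{j\le K}(\lambda_j-t)P(U>s_j)+\sum_{j>K}(t-\lambda_j)P(U\le s_j)+CK^{1/4}\varepsilon.$$

By the choice of $r$, every positive term of the first sum has $s_j\ge r+2b$, and every positive term of the second has $s_j\le r-2b$. Since $(r-2b)^2\le t\le(r+2b)^2$, the two sums are at most $T_+$ and $T_-$. This proves (17). ∎

**Proof of Theorem 3.1 when $g\ge40$.** As in Mestre (2008), we pass a contour through the gap.

*Step 1: reduction to $|s_j-s_j'|\le8\sigma$ for all $j$.* If $|s_j-s_j'|>8\sigma$, Lemma A.1(3) gives

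$$|\mu_j(\lambda)-\mu_j(\lambda')|\ge(|s_j-s_j'|-4\sigma)(s_j+s_j'-4\sigma)\ge|\lambda_j-\lambda_j'|/4.$$

Let $\sqrt{x_j}$ be the median of $s_j-8\sigma$, $s_j'$ and $s_j+8\sigma$. Then $x$ is nonincreasing and $\|x-\lambda'\|_1\le4\varepsilon$.

Move $x$ along the segment toward the coordinatewise minimum of $x$ and $\lambda$, or toward their maximum, until its coordinates sum to one. The result $\lambda''\in\mathcal L_p$ satisfies $|s_j''-s_j|\le8\sigma$ for all $j$ and $\|\lambda''-\lambda'\|_1\le8\varepsilon$. Replacing $\lambda'$ by $\lambda''$ changes $F_K$ by at most $8\varepsilon$. By Lemma A.1(1), it multiplies $\varepsilon$ by at most $9$. We may therefore assume $\lambda'=\lambda''$.

*Step 2: the contour.* Put $r=(s_K+s_{K+1})/2\ge20\sigma$. For both spectra, the top $K$ square roots are at least $r+12\sigma$ and the others are at most $r-12\sigma$. Take

$$\mathcal S=\{x:\big||x|-r\big|\ge8\sigma\},\qquad\chi=\chi_0\big(\sigma^{-1}\min\{\sqrt{\ell_K}-r,\ r-\sqrt{\ell_{K+1}}\}\big),$$

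where $\chi_0(x)=\min\{1,(x-8)_+\}$. By Lemma A.1(3) and Markov's inequality, $P(\chi<1)\le4/9$ under either spectrum. So the pair is admissible for both. Lemma B.2(1) now gives $|D|\lesssim\varepsilon/\sigma^2$ on the whole line $\operatorname{Re}\zeta=r$.

Integrate around the half-strip $\{\operatorname{Re}\zeta>r,\ |\operatorname{Im}\zeta|<\eta\}$. By (10),

$$F_K(\lambda)-F_K(\lambda')=\frac1{\pi i}\oint(\zeta^2-r^2)D(\zeta)\frac{d\zeta}\zeta.$$

The horizontal sides contribute $-(2/\pi)J(r,r)$, which is $O(\varepsilon)$ by Lemma C.1. The vertical side has length $2\eta$, and $|\zeta^2-r^2|\le2\eta|\zeta|$ on it, so it also contributes $O(\varepsilon)$. ∎

## Appendix D. Proofs of Theorem 3.3, Corollary 3.4 and Proposition 3.2

**Lemma D.1.** *For every $k\le p$, the posterior variance of $\lambda_k(\Sigma)$ is at most $(6/n)\{E^\pi\lambda_k(\Sigma)\}^2$.*

*Proof.* Let $N=n+\nu_n-2p-2\ge n$. The posterior density of $\Omega=\Sigma^{-1}$ is proportional to $e^{-V}$, where

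$$V(\Omega)=-\tfrac N2\log|\Omega|+\tfrac12\operatorname{tr}\{(A_n+nS_n)\Omega\}.$$

The Hessian of $V$ is the quadratic form $H\mapsto(N/2)\operatorname{tr}(\Sigma H\Sigma H)$. For a strictly convex $V$, the inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}f\le E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$.

Take $f=\lambda_k(\Sigma)$, whose second moment is finite because $N>2$. Its gradient in $\Omega$ is $-f^2\xi\xi^\top$, where $\xi$ is the corresponding unit eigenvector. Thus $\operatorname{Var}f\le(2/N)E^\pi f^2$. Rearranging gives $\operatorname{Var}f\le2(E^\pi f)^2/(N-2)$, and $2/(N-2)\le6/n$. ∎

We also use the following inequality, valid for nonnegative vectors $x\ne0$ and $z$ with $\|z\|_1=1$:

$$\big\|x/\|x\|_1-z\big\|_1\le2\|x-z\|_1.\tag{19}$$

**Proof of Theorem 3.3.** Let $\lambda^0\in\mathcal L_p$ be the spectrum of $\Sigma_0/\operatorname{tr}\Sigma_0$, and let $W=\|\hat\ell-\mu(\lambda^0)\|_1$. By (19) and Lemma A.1(2), $EW^2\le48/n$. By (2), $\|\mu(\hat\lambda)-\mu(\lambda^0)\|_1\le2W$. Theorem 3.1 gives, for all $K$ at once,

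$$|F_K(\hat\lambda)-\mathrm{AR}_K(\Sigma_0)|\le C\psi_n(K,c_0g_K(\Sigma_0))\,(1+2\sqrt nW),$$

with $n^{-1/2}$ in place of $\psi_n$ when $g_K(\Sigma_0)\ge40$. This proves the claim for the point estimator.

By (19) and Lemma D.1,

$$E^\pi\max_K|\mathrm{AR}^{\rm ex}_K(\Sigma)-F_K(\hat\lambda)|\le2\sum_k\hat\lambda_k\,E^\pi\Big|\frac{\lambda_k(\Sigma)}{E^\pi\lambda_k(\Sigma)}-1\Big|\le2\sqrt{6/n}.$$

Since $\psi_n\ge n^{-1/2}$, the posterior bound follows. ∎

**Proof of Corollary 3.4.** Markov's inequality gives $P(W>7/\sqrt{n\alpha})\le\alpha$, so $\lambda^0\in\mathcal R_\alpha$ with probability at least $1-\alpha$. Every $\lambda\in\mathcal R_\alpha$ satisfies $\|\mu(\lambda)-\mu(\lambda^0)\|_1\le7/\sqrt{n\alpha}+2W$. Apply Theorem 3.1 with the gap of $\lambda^0$ and take expectations. ∎

**Proof of Proposition 3.2.** Split $\hat\Sigma=E^\pi\Sigma$ into $K\times K$ blocks. Choose an orthogonal $O$ such that $\operatorname{tr}(O^\top\hat\Sigma_{21})$ equals the nuclear norm $\|\hat\Sigma_{21}\|_*$. Apply Ky Fan's maximum principle to the frame with blocks $I_K\cos\varphi$ and $O\sin\varphi$, and maximize over $\varphi$. This gives

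$$\sum_{k\le K}\lambda_k(\hat\Sigma)\ge\tfrac12\operatorname{tr}\hat\Sigma+\Big\{\tfrac14(\operatorname{tr}\hat\Sigma_{11}-\operatorname{tr}\hat\Sigma_{22})^2+\|\hat\Sigma_{21}\|_*^2\Big\}^{1/2}.$$

The two block traces are $K(1\pm\delta)+O_P(\sqrt{K/n})$.

Given the first $K$ coordinates of the data, the rows of the off-diagonal block of $S_n$ are independent centered Gaussian vectors with covariance $\{I_K+o_P(1)\}/n$. So with probability tending to one, $\|\hat\Sigma_{21}\|_F^2\ge K^2/(2n)$ and $\|\hat\Sigma_{21}\|\le3\sqrt{K/n}$. Since $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$, we then have $\|\hat\Sigma_{21}\|_*\ge K\sqrt{K/n}/6$. Hence

$$\mathrm{AR}_K(\hat\Sigma)-\mathrm{AR}_K(\Sigma_0)\ge\frac12\Big\{\sqrt{\delta^2+\frac K{36n}}-\delta\Big\}-O_P(n^{-1/2})\ge\frac{c'}{1+g}\sqrt{\frac Kn}-O_P(n^{-1/2}).$$

By convexity, $\sum_{k\le K}E^\pi\lambda_k(\Sigma)\ge\sum_{k\le K}\lambda_k(\hat\Sigma)$, and the sums over all $k$ are equal. Lemma D.1 and (19) then give $\mathrm{AR}_K(\Sigma)\ge\mathrm{AR}_K(\hat\Sigma)-O_P(n^{-1/2})$.

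Finally, all eigenvalues of $S_n$ tend to one. The factors in (1) are therefore $1+O_P(K/n)$ uniformly in $k\le K$, and they change the ratio by $O_P(K/n)$. Both $n^{-1/2}$ and $K/n$ are $o(\sqrt{K/n})$, which completes the proof. ∎

## Appendix E. Proof of Theorem 4.1

The upper bound follows from Theorem 3.3. The lower bound uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011), which Thépaut and Verzelen (2021) brought to spectral functionals. The reweighting in the next lemma follows an idea of Wu and Yang (2016).

**Lemma E.1.** *Let $L\ge12$ be an integer and $0\le\gamma\le1/12$. There are probability measures $P_0,P_1$ on $\{u:\gamma\le|u|\le1\}$ whose first $L$ moments agree and which satisfy*

$$\int|u|\,d(P_1-P_0)\gtrsim e^{-7\gamma L}/L.$$

*Proof.* Put $\beta=\gamma+1/L\le1/6$ and $x(\varphi)=\beta^2+(1-\beta^2)\sin^2(\varphi/2)$. For a function $f$ of $\varphi$, define

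$$\mathcal Tf=\frac1{2L}\sum_{i=1-L}^{L}(-1)^if(\pi i/L).$$

Then $\mathcal T\cos(k\varphi)$ equals one if $k$ is an odd multiple of $L$, and zero otherwise. Define a signed measure $\tau$ on $[\gamma^2,1]$ by

$$\int f\,d\tau=\mathcal T\,\frac{f(x)-f(\gamma^2)}{x-\gamma^2}.$$

It annihilates polynomials of degree at most $L$. Since $x(\pi i/L)-\gamma^2\ge(1+i^2/2)/L^2$, its total variation is $O(L)$.

For $f(x)=\sqrt x$, the difference quotient is

$$\frac1{\sqrt x+\gamma}=\frac2\pi\int_0^\infty\frac{y^2}{y^2+\gamma^2}\,\frac{dy}{x+y^2}.$$

The Poisson kernel expansion gives

$$\frac1{x(\varphi)+y^2}=\frac{1+2\sum_{k\ge1}\varrho_y^k\cos k\varphi}{\sqrt{(1+y^2)(\beta^2+y^2)}},\qquad\varrho_y=\frac{\sqrt{1+y^2}-\sqrt{\beta^2+y^2}}{\sqrt{1+y^2}+\sqrt{\beta^2+y^2}}.$$

All coefficients are positive, so we may keep only $k=L$ and $\beta\le y\le2\beta$. On this range, $\varrho_y\ge(1-3\beta)/(1+3\beta)\ge e^{-7\beta}$. Hence $\int\sqrt x\,d\tau\gtrsim e^{-7\gamma L}$.

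Normalize the positive and negative parts of $\tau$ to probability measures. Setting $u=\pm\sqrt x$, with an independent fair sign, gives $P_1$ and $P_0$. ∎

**Proof of the lower bound.** We specify $2K$ eigenvalues and set the others to zero. A small common positive value would work equally well.

*Step 1: the parametric term.* Take one eigenvalue equal to $4Kt$, then $K-1$ equal to $4$ and $K$ equal to $1$, where $t\in\{1,1+n^{-1/2}\}$. The trace is at most $13K$, so $g_K>\frac14\sqrt{n/K}$. The two absorption ratios differ by at least $4/(169\sqrt n)$, while the Kullback–Leibler divergence between the two samples is at most $1/4$. Le Cam's two-point bound gives $\mathcal M\gtrsim n^{-1/2}$.

This proves the theorem if $g>1/1600$ or if $K$ is bounded by an absolute constant. So assume that $g\le1/1600$ and that $K$ is large.

*Step 2: two priors.* Put

$$\gamma=32g\le\tfrac1{50},\qquad\theta=\tfrac1{16}\sqrt{K/n},\qquad q=\lfloor K/2\rfloor,\qquad L=\lceil\log_2(2K)\rceil.$$

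Under prior $i\in\{0,1\}$, draw $u_1,\dots,u_q$ independently from the measure $P_i$ of Lemma E.1. Let $\Sigma_0$ have Haar eigenvectors and the following eigenvalues: $K-q$ copies of $1+\theta\gamma$, $K-q$ copies of $1-\theta\gamma$, and the $q$ pairs $1\pm\theta u_j$. Then $\operatorname{tr}\Sigma_0=2K$, and

$$g_K(\Sigma_0)\ge\theta\gamma\sqrt{\frac n{2K}}\ge g,\qquad\mathrm{AR}_K(\Sigma_0)=\frac12+\frac\theta{2K}\Big\{(K-q)\gamma+\sum_j|u_j|\Big\}.$$

The two prior means of the ratio differ by

$$\Delta\gtrsim\theta K^{-11\gamma}/\log K.$$

Its prior standard deviations are at most $\theta/\sqrt K$, and $11\gamma<1/4$. For large $K$, the ratio is therefore within $\Delta/4$ of its mean with probability at least $7/8$ under each prior.

*Step 3: the priors cannot be distinguished.* Change the law of the $u_j$ from $P_0$ to $P_1$ one at a time. For the coordinate $u$ being changed, form two blocks of dimension $d=K-q+1$. One contains $1+\theta u$ and the copies of $1+\theta\gamma$. The other contains $1-\theta u$ and the copies of $1-\theta\gamma$.

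After rescaling and independent Haar rotations, the block covariances are

$$I_d\pm c_\pm(u-\gamma)v_\pm v_\pm^\top,\qquad c_\pm=\frac\theta{1\pm\theta\gamma}\le2\theta,$$

where $v_\pm$ are independent uniform unit vectors. The full sample can be generated from the two block samples without knowing $u$: undo the rescaling, append the remaining independent coordinates, and apply a Haar rotation. It therefore suffices to compare the laws of the block samples.

Let $\mathcal Z_u$ be their likelihood ratio against standard Gaussian data, averaged over $v_\pm$. For $|a|,|a'|<1$, a Gaussian integral shows that the likelihood ratios of $I+avv^\top$ and $I+a'v'v'^\top$ have inner product $\{1-aa'(v^\top v')^2\}^{-n/2}$. With $z=(u-\gamma)(u'-\gamma)$, it follows that

$$E[\mathcal Z_u\mathcal Z_{u'}]=\Phi(c_+^2z)\Phi(c_-^2z),\qquad\Phi(x)=\sum_{k\ge0}\frac{(n/2)_k(1/2)_k}{k!\,(d/2)_k}x^k,$$

where $(\cdot)_k$ is the rising factorial.

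The $k$th coefficient of $\Phi$ is at most $\max(1,n/d)^k\le(2n/K)^k$. So the coefficient of $z^k$ in the product lies between $0$ and $(k+1)32^{-k}$. The first $L$ moments of $P_0$ and $P_1$ agree, and $|u-\gamma|\le2$. Hence

$$E\Big(\int\mathcal Z_u\,d(P_1-P_0)\Big)^2\le4\sum_{k>L}(k+1)8^{-k}\le\tfrac43\,4^{-L}.$$

Each replacement thus changes the law of the data by at most $2^{-L}$ in total variation. The two marginal laws of $\mathbb X_n$ are within $q2^{-L}\le1/4$.

*Step 4: conclusion.* Given an estimator, test between the priors by comparing it with the midpoint of the two prior means. By Step 3, the two error probabilities sum to at least $3/4$. By Step 2, under one of the priors the estimator then errs by at least $\Delta/4$ with probability at least $1/4$. Thus

$$\mathcal M\ge\frac\Delta{16}\gtrsim\frac{K^{1/2-352g}}{\sqrt n\,\log K}.$$

Together with Step 1, this proves the theorem. ∎
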